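# A Short Proof of the Fast Inversion of the Fisher Information Matrix of Multi-Layer Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural gradient learning requires the inverse of a Fisher information matrix whose size grows with the input dimension $n$. For a perceptron with Gaussian input and a fixed number $m$ of hidden neurons, Yang and Amari showed that this matrix can be stored in $O(n)$ space and inverted in $O(n^2)$ time. We give a short proof. When the weight matrix is triangularized and the weights are listed by input coordinate instead of by neuron, the Fisher information matrix becomes block diagonal. One block is the Fisher information matrix of a perceptron with $m$ inputs, and the others are copies of one $m\times m$ matrix. So only two matrices have to be inverted, and their sizes do not depend on $n$.

## 1 Introduction

The inverse of the Fisher information matrix determines both the natural gradient [1] and the Cramer-Rao lower bound. For a perceptron with $n$ inputs and a fixed number $m$ of hidden neurons, Gaussian elimination finds it in $O(n^3)$ operations. The main result of Yang and Amari [7] is that, for Gaussian input, $O(n^2)$ operations suffice and the matrix can be stored in $O(n)$ space. They later obtained the natural gradient itself in $O(n)$ operations [8] (see also [9]).

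The proof in [7] expands each type of block in a pair of dual bases and identifies a matrix group containing the invertible weight blocks. An induction on Schur complements then inverts the part belonging to the hidden weights, and one more Schur complement accounts for the output weights and thresholds. The later treatments known to us rely on this method. Rattray and Saad [6] refer to it for general weights and find closed forms in symmetric cases. Inoue, Park and Okada [4] quote the resulting form of the inverse.

In this paper, all of these steps are replaced by one orthogonal change of coordinates. The ingredients are not new. Independence of the input components inside and outside the span of the weights is already used in [7]. For a single neuron, an orthonormal basis adapted to the weight vector appears in [1] and [7, Lemma 1], and Amari, Karakida and Oizumi [2, Section 5] display the resulting block-diagonal matrix. For several neurons, the closest argument is that of Zhong et al. [10, Lemma D.6], who split along the span of the weights and its complement to bound the least eigenvalue of a Hessian. The triangularization is Householder's [3]. Our contribution is to observe that this splitting, applied to the whole gradient and carried out by reflections, is by itself a complete proof of the inversion theorem. No lemma from these papers is assumed.

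Section 2 fixes the model and the measure of cost. The block-diagonal form is derived in Section 3. Section 4.1 deduces the main theorem, and Sections 4.2 and 4.3 recover the two further theorems of [7], on individual blocks and on the committee machine. Section 5 illustrates the result for a single neuron.

## 2 Natural Gradient Learning and Its Cost

### 2.1 The stochastic perceptron

Let $m\le n$ and consider the model

$$z=f(x;\theta)+\xi,\qquad f(x;\theta)=a^T\varphi(W^Tx+b). \tag{1}$$

Here $x\sim N(0,I_n)$ and $\xi\sim N(0,\sigma^2)$ are independent, $W=[w_1,\dots,w_m]$ is an $n\times m$ matrix, and $a,b\in\mathbb R^m$. The differentiable function $\varphi$ acts componentwise.

We write a vector of the parameter space $\mathbb R^{(n+2)m}$ as a triple $(X,\alpha,\beta)$, meaning the columns of the $n\times m$ matrix $X$ followed by $\alpha,\beta\in\mathbb R^m$. Thus $\theta=(W,a,b)$.

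### 2.2 Gradient and Fisher information

Define $g,h\in\mathbb R^m$ by

$$g_i=a_i\varphi'(w_i^Tx+b_i),\qquad h_i=\varphi(w_i^Tx+b_i).$$

The gradient of $f$ with respect to $\theta$ is

$$s=(xg^T,\;h,\;g). \tag{2}$$

The gradient of the log-likelihood is $\xi s/\sigma^2$, so the Fisher information matrix is

$$G=\sigma^{-2}A,\qquad A=E[ss^T]. \tag{3}$$

We assume only that $G$ exists, that is, $E\|s\|^2<\infty$. If $v$ is the ordinary gradient of a loss function, its natural gradient is $G^{-1}v$.

### 2.3 Measure of cost

Time is counted in flops (arithmetic operations, comparisons and square roots), and space in stored real numbers. Unless $m$ appears in a bound, it is held fixed.

Both [7] and the present method take as coefficients $O(m^4)$ Gaussian integrals over $\mathbb R^m$. Each integrand is a product of two values of $\varphi$ or $\varphi'$ and a polynomial of degree at most two. As in [7], their evaluation is assigned a cost independent of $n$.

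## 3 Fisher Information Matrix in Rotated Coordinates

### 3.1 Rotation of the parameters

We start from the ordinary QR factorization.

**Lemma 1** *For every $n\times m$ matrix $W$ with $m\le n$, one can find in $O(m^2n)$ flops an orthogonal matrix $H$ and an $m\times m$ matrix $R$ such that*

$$HW=\begin{bmatrix}R\\0\end{bmatrix}. \tag{4}$$

*The matrix $H$ is held in $O(mn)$ space, and $H$ or $H^T$ is applied to a vector in $O(mn)$ flops.*

The standard proof is recalled in Appendix 1.

Given $(X,\alpha,\beta)$, let $K$ consist of the first $m$ rows of $HX$, and let $r_{m+1}^T,\dots,r_n^T$ be the remaining rows. Define

$$P(X,\alpha,\beta)=\big((K,\alpha,\beta),\;r_{m+1},\dots,r_n\big). \tag{5}$$

The map $P$ applies $H$ to $m$ columns and then reorders the coordinates. Hence $P$ is orthogonal, and $P$ or $P^T$ is applied to a vector in $O(m^2n)$ flops.

### 3.2 Block-diagonal form

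Let $B$ be the matrix $A$ of (3) for the perceptron with $m$ standard Gaussian inputs and parameters $(R,a,b)$. Its order is $m^2+2m$. Let $D=E[gg^T]$, a matrix of order $m$.

**Lemma 2** *For any orthogonal $H$ satisfying (4),*

$$PAP^T=\operatorname{diag}(B,\underbrace{D,\dots,D}_{n-m}). \tag{6}$$

Proof of Lemma 2:

Put $y=Hx\sim N(0,I_n)$ and $\bar y=(y_1,\dots,y_m)^T$. By (4), $W^Tx=R^T\bar y$, so $g$ and $h$ are functions of $\bar y$ alone. Since $H(xg^T)=yg^T$, equations (2) and (5) give

$$Ps=(\bar s,\;y_{m+1}g,\dots,y_ng),\qquad \bar s=(\bar yg^T,h,g).$$

The vector $\bar s$ is the gradient (2) of the perceptron $(R,a,b)$ at the input $\bar y$, so $E[\bar s\bar s^T]=B$. The variables $y_{m+1},\dots,y_n$ are independent standard Gaussians, independent of $\bar y$. Therefore, for $k,l>m$,

$$E[\bar s\,(y_kg)^T]=E[y_k]\,E[\bar sg^T]=0,\qquad E[(y_kg)(y_lg)^T]=\delta_{kl}D.$$

These are the blocks of $E[(Ps)(Ps)^T]=PAP^T$. Q.E.D.

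The entries of $B$ and $D$ are expectations over $\bar y\in\mathbb R^m$. They are the coefficients described in Section 2.3.

## 4 Inversion of the Fisher Information Matrix

### 4.1 The whole inverse and its complexity

We can now prove the main theorem. The proof is also the algorithm.

**Theorem 1** *Fix $m$, and let $n\ge m$ and $\theta$ be arbitrary. Then $G$ has an exact representation that occupies $O(n)$ space and is found in $O(n)$ flops. If $G$ is non-singular, then*

$$G^{-1}=\sigma^2P^T\operatorname{diag}(B^{-1},D^{-1},\dots,D^{-1})\,P. \tag{7}$$

*Any product $G^{-1}v$ is computed in $O(n)$ flops. All entries of $G^{-1}$ are computed in $O(n^2)$ flops, with $O(n)$ working memory besides the output.*

Proof of Theorem 1:

By (6), it is enough to store $H$, $B$, $D$ and $\sigma^2$. Lemma 1 bounds the cost of $H$, and the cost of the rest does not depend on $n$. (When $n=m$, the matrix $D$ is not used.)

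If $G$ is non-singular, so is each diagonal block in (6), and (7) follows. Inverting $B$ and $D$ takes $O(m^6)$ flops. After that, each of the three matrix factors in (7) is applied to a vector in $O(m^2n+m^4)$ flops and $O(mn+m^4)$ space. Applying (7) to the $(n+2)m$ unit vectors in turn produces all columns of $G^{-1}$ in $O(n^2)$ flops. Q.E.D.

Theorem 1 contains every bound claimed for the method in [7, Table 1], together with the linear bound of [8]. The table below also records the dependence on $m$, apart from the evaluation of the integrals.

Table 1: Earlier bounds and the bounds from the proof of Theorem 1

| Cost | Earlier bound, $m$ fixed | Present bound |
|---|---|---|
| Storage of $G$ | $O(n)$ [7] | $O(mn+m^4)$ |
| Time for all entries of $G^{-1}$ | $O(n^2)$ [7] | $O(m^3n^2+m^5n)$ |
| Working memory | $O(n^2)$ [7] | $O(mn+m^4)$ plus output |
| Time for one natural gradient | $O(n)$ [8] | $O(m^2n+m^6)$ |

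**Remark 1** *The recursion in [7] arises from grouping the weights by neuron, which gives $m$ large groups, all coupled to one another. Grouping them by rotated input coordinate gives many small groups, and all but the first $m$ are uncoupled. Since no dual basis is formed, the weight vectors may also be linearly dependent or zero.*

**Remark 2** *The matrix $D$ is the diagonal block of $B$ belonging to the thresholds, so it is positive definite whenever $B$ is. Hence $G$ is non-singular exactly when $B$ is. In the singular case, the orthogonality of $P$ shows that (7) holds for Moore-Penrose inverses.*

### 4.2 Individual blocks

For $1\le i,j\le m$, let the subscript $ij$ on $A$, $B$ or their inverses denote the block belonging to the weight vectors of neurons $i$ and $j$. On $D$ or $D^{-1}$ it denotes an entry. Let $Q^T$ consist of the first $m$ rows of $H$.

In (5), the $i$-th column of $HX$ is the $i$-th column of $K$ followed by the $i$-th entries of $r_{m+1},\dots,r_n$. Reading (6) and (7) in these coordinates gives

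$$A_{ij}=H^T\operatorname{diag}(B_{ij},\,D_{ij}I_{n-m})\,H, \tag{8}$$

$$(A^{-1})_{ij}=Q\,(B^{-1})_{ij}\,Q^T+(D^{-1})_{ij}\,(I-QQ^T). \tag{9}$$

Thus the blocks of the inverse have the form that [7] establishes by induction, and their coefficients are now explicit.

To state Theorem 1 of [7], suppose as in that paper that $w_1,\dots,w_m$ are linearly independent. Let $U_1$ have columns $w_i/\|w_i\|$, write $\varphi_i'=\varphi'(w_i^Tx+b_i)$, and put

$$V_1=U_1(U_1^TU_1)^{-1},\qquad \Omega_0=I-U_1V_1^T,$$

$$c_{ij}=E[\varphi_i'\varphi_j'],\qquad C_{ij}=E[\varphi_i'\varphi_j'\,V_1^Txx^TU_1].$$

**Theorem 2** *Let $m<n$ and $a_ia_j\ne0$. The block $A_{ij}$ is non-singular exactly when $c_{ij}\ne0$ and $C_{ij}$ is non-singular. In that case*

$$(A_{ij})^{-1}=\frac1{a_ia_j}\Big(\frac1{c_{ij}}\Omega_0+U_1C_{ij}^{-1}V_1^T\Big). \tag{10}$$

This follows from (8) by a change of notation, carried out in Appendix 2. The two hypotheses are implicit in [7]. If $a_ia_j=0$, the block vanishes. If $m=n$, the term with $\Omega_0$ and the condition on $c_{ij}$ are omitted.

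### 4.3 Cramer-Rao bound of the committee machine

In a committee machine, $a_i=1$ and $b_i=0$ are fixed and the only parameter is $W$. The last two members of every triple are then deleted, so that $s=xg^T$, $\bar s=\bar yg^T$, and $B$ has order $m^2$. The proofs of Lemma 2 and Theorem 1 are unchanged. For $m<n$, taking the trace in (7) gives

$$\operatorname{Tr}G^{-1}=\sigma^2\big(\operatorname{Tr}B^{-1}+(n-m)\operatorname{Tr}D^{-1}\big). \tag{11}$$

By (4), $R^TR=W^TW$, so the polar decomposition of $R$ is $Z(W^TW)^{1/2}$ with $Z$ orthogonal. Replacing $H$ by $\operatorname{diag}(Z^T,I)H$, we may take $R=(W^TW)^{1/2}$. With this choice, $B$ and $D$ are determined by $\varphi$ and the $m\times m$ matrix $W^TW$.

Let $\hat\theta_t$ be an unbiased estimator based on $t$ independent examples, regular in the usual sense that expectations may be differentiated under the integral sign. If $G$ is non-singular at the true parameter $\theta^*$, the Cramer-Rao inequality [5, Section 2.6] states that

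$$E\|\hat\theta_t-\theta^*\|^2\ge t^{-1}\operatorname{Tr}G^{-1}(\theta^*).$$

Substituting (11), we obtain Theorem 2 of [7] with its constants identified.

**Theorem 3** *For a committee machine with $m<n$ and $G(\theta^*)$ non-singular, every such estimator satisfies*

$$E\|\hat\theta_t-\theta^*\|^2\ge\frac{\sigma^2}{t}(c_0+c_1n),$$

*where*

$$c_1=\operatorname{Tr}D^{-1},\qquad c_0=\operatorname{Tr}B^{-1}-m\operatorname{Tr}D^{-1}$$

*are evaluated at $\theta^*$. These constants depend only on $\varphi$ and $W^{*T}W^*$, and not on $n$.*

## 5 Example: A Single Neuron

Take $f=\varphi(w^Tx)$ with $w\ne0$, and put $u=w/\|w\|$. Then $m=1$, $Q=u$ and $R=\|w\|$. With $\eta\sim N(0,1)$, the two small matrices are the numbers

$$D=d_1=E[\varphi'(\|w\|\eta)^2],\qquad B=d_2=E[\varphi'(\|w\|\eta)^2\eta^2].$$

When they are positive, (9) and (11) become

$$G^{-1}=\sigma^2\Big(\frac{uu^T}{d_2}+\frac{I-uu^T}{d_1}\Big),\qquad \operatorname{Tr}G^{-1}=\sigma^2\Big(\frac1{d_2}+\frac{n-1}{d_1}\Big).$$

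The first formula is Amari's [1], and the two agree with equations (58) and (61) of [7]. Theorem 1 extends them to $m$ neurons by replacing the numbers $d_1$ and $d_2$ with the matrices $D$ and $B$.

## 6 Conclusions

Up to an orthogonal change of coordinates, the Fisher information matrix of a perceptron with $n$ Gaussian inputs is the direct sum of that of a perceptron with $m$ inputs and $n-m$ copies of one $m\times m$ matrix. The proof uses a QR factorization and the first two moments of a Gaussian variable. The storage and inversion bounds of Yang and Amari follow by inverting this direct sum, their block formula by reading off one block, and their Cramer-Rao bound by taking a trace.

## 7 Appendix

**Appendix 1** *Proof of Lemma 1:*

For $p\in\mathbb R^d$, put $q=p-\|p\|e_1$. Let $F=I-2qq^T/(q^Tq)$ if $q\ne0$, and $F=I$ otherwise. The matrix $F$ is symmetric and orthogonal. Since $q^Tq=2q^Tp$, we have $Fp=p-q=\|p\|e_1$. Only $q$ has to be stored, and $F$ is applied to a vector in $O(d)$ flops.

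Start from $W$. For $j=1,\dots,m$, let $p$ consist of entries $j,\dots,n$ of the current $j$-th column, and multiply the current matrix on the left by $H_j=\operatorname{diag}(I_{j-1},F)$. This clears column $j$ below the diagonal. The earlier columns vanish in rows $j,\dots,n$ and are unchanged. Hence $H=H_m\cdots H_1$ satisfies (4).

Each of the $m$ steps costs $O(mn)$ flops. Keeping $H$ as the list of its $m$ vectors $q$, and using $H^T=H_1\cdots H_m$, gives the remaining bounds. Q.E.D.

**Appendix 2** *Proof of Theorem 2:*

Put $M=E[\varphi_i'\varphi_j'\,\bar y\bar y^T]$, where $\bar y=Q^Tx$. Equation (8) reads

$$A_{ij}=a_ia_j\,H^T\operatorname{diag}(M,\,c_{ij}I_{n-m})\,H.$$

So $A_{ij}$ is non-singular exactly when $c_{ij}\ne0$ and $M$ is non-singular, and then

$$(A_{ij})^{-1}=\frac1{a_ia_j}\Big(\frac1{c_{ij}}(I-QQ^T)+QM^{-1}Q^T\Big).$$

Since $W=QR$ has rank $m$, we have $U_1=QS$ with $S$ non-singular, and hence $V_1^T=S^{-1}Q^T$. It follows that $\Omega_0=I-QQ^T$ and $C_{ij}=S^{-1}MS$. Thus $C_{ij}$ is non-singular exactly when $M$ is, and in that case $U_1C_{ij}^{-1}V_1^T=QM^{-1}Q^T$. This proves (10). Q.E.D.

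## References

[1] S. Amari. Natural gradient works efficiently in learning. *Neural Computation*, 10:251–276, 1998.

[2] S. Amari, R. Karakida, and M. Oizumi. Fisher information and natural gradient learning of random deep networks. arXiv:1808.07172, 2018.

[3] A. S. Householder. Unitary triangularization of a nonsymmetric matrix. *Journal of the ACM*, 5:339–342, 1958.

[4] M. Inoue, H. Park, and M. Okada. On-line learning theory of soft committee machines with correlated hidden units: steepest gradient descent and natural gradient descent. arXiv:cond-mat/0212006, 2002.

[5] E. L. Lehmann and G. Casella. *Theory of Point Estimation*, second edition. Springer, 1998.

[6] M. Rattray and D. Saad. Analysis of natural gradient descent for multilayer neural networks. *Physical Review E*, 59:4523, 1999.

[7] H. H. Yang and S. Amari. Natural gradient descent for training multi-layer perceptrons. Manuscript submitted to *IEEE Trans. on Neural Networks*, dated May 16, 1996.

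[8] H. H. Yang and S. Amari. The efficiency and the robustness of natural gradient descent learning rule. In *Advances in Neural Information Processing Systems 10*, pages 385–391, 1997.

[9] H. H. Yang and S. Amari. Complexity issues in natural gradient descent method for training multilayer perceptrons. *Neural Computation*, 10:2137–2157, 1998.

[10] K. Zhong, Z. Song, P. Jain, P. L. Bartlett, and I. S. Dhillon. Recovery guarantees for one-hidden-layer neural networks. In *Proceedings of the 34th International Conference on Machine Learning*, 2017. Full version: arXiv:1706.03175.
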